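# Minimax spectral estimation and LRD testing for functional time series in manifolds under square-summable cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

Strictly stationary isotropic functional time series on a connected compact two-point homogeneous space of dimension $d$ are considered. The $L^2$ norms of their fourth-order cumulant kernels are assumed to be square-summable in time. Ruiz-Medina and Crujeiras base a test for long range dependence (LRD) on this assumption, and state that the weighted periodogram operator with bandwidth $B_T$ then has integrated variance $O((B_TT)^{-1})$. An example satisfying their hypotheses is constructed in which this variance diverges.

The best attainable rates are then determined. If the cumulant norm and the $L^2$ norm of the trace of the spectral density operator are bounded, the minimax integrated squared error for the smoothed spectral density operator has order $(B_TT)^{-(d-1)/(2d-1)}$. For testing, the normalized regular spectral factors are assumed to be bounded above and below, and Hölder of order $s\in(0,2]$ at zero frequency. The minimax error for testing short range dependence against memory exponents in $[l,L_\alpha]$, with $L_\alpha<1/2$, then has order $\min\{1,T^{-1/2}l^{-2-1/s}\}$. For fixed $l$, the error probabilities can be made square-summable in $T$. Conversely, every nonincreasing square-summable sequence is, up to a constant, a lower bound for the total error of all tests at some fixed pair of processes.

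**MSC2020 subject classifications.** *Primary:* 62M15, 62C20. *Secondary:* 60G10, 60G60, 62R10.

## 1 Introduction

Sequences of global climate maps and of sky maps are naturally modelled as time series of random functions on a sphere. Under isotropy, their covariance operators are diagonal in the harmonic basis (see [10]), and temporal persistence can be studied one spatial scale at a time. The accuracy of such a study depends on the fourth-order structure of the data.

Under short range dependence (SRD), this structure is traditionally controlled by absolute summability of the fourth-order cumulants [12]. The functional version of the theory is developed in [11]. Variants in which one of the three sums is replaced by a supremum are used in [1] and, for Hilbert space valued processes, in [6]. Minimax rates for polynomially decaying covariances are also obtained in [6].

Functional time series with long range dependence (LRD) are analyzed in the time domain in [8], and in the spectral domain in [16]. For a real Gaussian series whose regular spectral factor has smoothness $s$ at zero, the optimal rate for estimating the memory parameter is $T^{-s/(2s+1)}$ [5]. This is extended to slowly varying factors in [19]. Without a uniform restriction on the factor, the problem is ill-posed [14].

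The test of Ruiz-Medina and Crujeiras [17], adapted to discrete observations in [18], rests on a much weaker condition. Their Assumption I only asks for *square*-summable cumulants. It is stated in [17, Theorem 2] that the weighted periodogram operator retains the classical integrated variance $O((B_TT)^{-1})$ under this assumption. Consistency of the test is deduced by the Borel–Cantelli lemma when the memory exponents have a lower bound $l_\alpha>1/4$.

The present paper determines what can be achieved under Assumption I.

- Theorem 1 shows that [17, Theorem 2] is false. The integrated variance can diverge, and the stated rate fails even for the real-valued series of spatial means.
- Theorem 2 gives the minimax rate for the smoothed spectral density operator when the trace and cumulant conditions of [17] hold uniformly. It is $(B_TT)^{-(d-1)/(2d-1)}$. On $\mathbb S_2$ the exponent is $1/3$, and on the circle no estimator is uniformly consistent.
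- Theorem 3 gives the order of the minimax testing error for memory exponents bounded away from $1/2$, and regular factors that are bounded above and below and $s$-Hölder at zero, $0<s\le2$. The restriction $l_\alpha>1/4$ can be relaxed to $l_\alpha\gg T^{-s/(4s+2)}$, and no further. This is the square root of the Gaussian rate of [5].
- Theorem 4 shows that, in the same classes, error probabilities can be made square-summable in $T$, but no sequence of tests makes them summable at every process.

We know of no earlier minimax lower bounds under square-summable cumulants.

The tools are classical. They are the conditioning formula for cumulants [2], the method of mixtures (see [20]), amplitude modulation [13], and the infinite-server construction (see [3]). Flattening the spectral pole to obtain a nearby SRD model follows [5]. That rare regime changes can be confused with LRD is known from [4], and Theorem 1(a) is in the spirit of the slow convergence examples in [7]. What is needed here is a way to hide the spectrum for the whole length of the sample, while prescribing that spectrum exactly and keeping the cumulant norm bounded.

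The paper is organized as follows. Sections 1.1 and 1.2 introduce the notation and the hypotheses. Section 2 contains a variance bound and two constructions. Estimation is treated in Section 3 and testing in Section 4. Section 5 collects some final comments. All proofs are in the Appendix, and none uses a result of [17].

### 1.1 Background

Let $\mathbb M_d$, $d\ge1$, be a connected compact two-point homogeneous space with normalized measure $\nu$. Let $\mathcal H_n$, $n\in\mathbb N_0$, be the real eigenspaces of its Laplace–Beltrami operator, with projections $\Pi_n$ and dimensions $\Gamma_n$. The space $\mathcal H_0$ consists of the constants, and the explicit dimension formula (see [9]) gives
$$\Gamma_n\asymp(1+n)^{d-1}.\tag{1}$$
Operators are identified with their kernels. The symbol $\|\cdot\|$ denotes the $L^2$ norm in any number of spatial variables, which for operators is the Hilbert–Schmidt norm. For random kernels, put $\operatorname{Var}K=E\|K-EK\|^2$ and $\operatorname{Cov}(K,K')=E[K\otimes K']-EK\otimes EK'$.

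A sequence $X=\{X_t,\ t\in\mathbb Z\}$ in $L^2(\mathbb M_d,\nu;\mathbb R)$ is called *admissible* if it is strictly stationary with zero mean, $E\|X_0\|^4<\infty$, its law is invariant under isometries, and
$$\mathcal R_h=E[X_h\otimes X_0]=\sum_n r_n(h)\Pi_n,\qquad r_n(h)=\int_{-\pi}^{\pi}e^{ih\omega}f_n(\omega)\,d\omega .$$
Its spectral density operator is $\mathcal F_\omega=\sum_nf_n(\omega)\Pi_n$. Put $\kappa(t_1,t_2,t_3)=\operatorname{cum}(X_{t_1},X_{t_2},X_{t_3},X_0)$ and
$$|\kappa|_p=\Big(\sum_{t_1,t_2,t_3\in\mathbb Z}\|\kappa(t_1,t_2,t_3)\|^p\Big)^{1/p},\qquad 1\le p\le2.\tag{2}$$
For an admissible process, Assumption I of [17] reads $|\kappa|_2<\infty$.

If $X$ has law $P$, then $P^T$ denotes the law of the sample $X_0,\dots,X_{T-1}$. *Mixing* is meant in the sense of ergodic theory. It holds for i.i.d. sequences and for stationary Gaussian sequences with a spectral density, and it passes to factors and to countable independent products.

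Let $W$ be an even probability density of bounded variation supported in $[-1,1]$. Bandwidths $B=B_T$ always satisfy $1/T\le B\le1/4$. With $W_B(x)=B^{-1}\sum_{j\in\mathbb Z}W((x+2\pi j)/B)$, the weighted periodogram operator is
$$\widehat{\mathcal F}_\omega=\frac{2\pi}{T}\sum_{j=1}^{T-1}W_B\Big(\omega-\frac{2\pi j}{T}\Big)\mathcal I_{2\pi j/T},\qquad \mathcal I_\omega=\frac1{2\pi T}\sum_{t,t'=0}^{T-1}e^{-i\omega(t-t')}X_t\otimes X_{t'}.\tag{3}$$
Its integrated variance is $V_T(B)=\int_{-\pi}^\pi\operatorname{Var}\widehat{\mathcal F}_\omega\,d\omega$. As in [17], the target of estimation is the smoothed operator $\mathcal F^B=W_B*\mathcal F$. Its Fourier coefficients are $w(Bh)\mathcal R_h$, where $w(x)=\int W(\xi)\cos(x\xi)\,d\xi$ satisfies
$$w(x)\ge\tfrac12\quad(|x|\le1),\qquad |w(x)|\le\frac{C}{1+|x|}.\tag{4}$$

### 1.2 Hypothesis testing

Following [17], assume that
$$f_n(\omega)=M_n(\omega)|\omega|^{-\alpha(n)},\qquad\omega\in[-\pi,\pi].\tag{5}$$
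Here $\{M_n\}$ is a *regular factor*: each $M_n$ is continuous, positive and slowly varying at zero in Zygmund's sense, and
$$\sum_h\sum_n\Gamma_n\Big|\int_{-\pi}^{\pi} e^{ih\omega}M_n(\omega)\,d\omega\Big|<\infty .$$
Under $H_0$ all the $\alpha(n)$ vanish. Under $H_1$ they lie in an interval $[l_\alpha,L_\alpha]\subset(0,1/2)$.

For uniform statements about tests, fix $s\in(0,2]$, $L_\alpha\in(0,1/2)$, $A\ge2$, $Q>0$, and a trace class operator $\mathcal D=\sum_n\lambda_n\Pi_n$ with all $\lambda_n>0$. Consider the admissible processes satisfying (5) and, for all $n$ and $\omega$,
$$|\kappa|_2\le Q,\qquad \frac{\lambda_n}{A}\le M_n(\omega)\le A\lambda_n,\qquad |M_n(\omega)-M_n(0)|\le A\lambda_n|\omega|^s.\tag{6}$$
Let $\mathcal P_0$ consist of their laws under $H_0$. For $0<l\le L_\alpha$, let $\mathcal P_1(l)$ consist of those with $l\le\alpha(n)\le L_\alpha$ for every $n$. The minimax error is
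$$e_T(l)=\inf_\phi\Big\{\sup_{P\in\mathcal P_0}E_P\phi+\sup_{P\in\mathcal P_1(l)}E_P(1-\phi)\Big\},$$
where $\phi$ ranges over all tests based on the fully observed sample.

Let $I$ be the periodogram of the spatial means $x_t=\int X_t\,d\nu$. The proposed test is
$$\phi_T=\mathbf 1\Big\{Z_T>\frac{\lambda_0l}{4A}\Big\},\qquad Z_T=\frac1\delta\int_0^\delta[I(\omega)-I(\omega+\delta)]\,d\omega,\qquad\delta=\Big(\frac{l}{64A^2}\Big)^{1/s}.\tag{7}$$

Positive constants $c,C$, and those implied by $\asymp$, may depend on $\mathbb M_d$, $W$ and the fixed parameters of the class under study. They never depend on $T$, $B$ or $l$.

## 2 Preliminary results on fourth-order cumulants

The first lemma bounds the variance of the empirical covariances pooled within each eigenspace,
$$\widehat r_n(h)=\frac1{T\Gamma_n}\sum_{t=0}^{T-1-h}\langle\Pi_nX_{t+h},X_t\rangle,\qquad h\ge0,$$
where empty sums are zero. Put $\Delta=T^{-1/p}B^{1/p-1}$. Then $\Delta\le1$, and $\Delta=(BT)^{-1/2}$ when $p=2$.

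**Lemma 1.** *Let $X$ be admissible and $1\le p\le2$. Let the weights $v_h\ge0$ satisfy $\sup_hv_h\le C$ and $\sum_hv_h\le C/B$. Then, for every $N\ge1$,*
$$\sum_{h\ge0}v_h\sum_{n<N}\Gamma_n\operatorname{Var}\widehat r_n(h)\le C\Big(\frac1{BT}\sum_u\|\mathcal R_u\|^2+\sqrt N\,\Delta\,|\kappa|_p\Big).\tag{8}$$

**Proof.** See Appendix A.1.

The next lemma builds a white noise which, over long stretches, is a Gaussian process with a randomly chosen spectrum.

**Lemma 2.** *Let $K=\{K(h),\ h\in\mathbb Z\}$ be a random covariance sequence of self-adjoint operators, whose law is invariant under isometries. Assume that $\operatorname{tr}K(0)\le a$ for a constant $a$, and that $EK(h)=0$ for $h\ne0$. For every $\Lambda\ge2$ there is a mixing admissible process $Y$ with the following properties.*

*(i) The $Y_t$ are uncorrelated, with covariance $EK(0)$, and $E\|Y_0\|^k\le C_ka^{k/2}$ for all $k\ge1$.*

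*(ii) For $1\le p\le2$,*
$$|\kappa|_p\le3(2\Lambda)^{1/p}\Big(\sum_{h,h'}\|\operatorname{Cov}(K(h),K(h'))\|^p\Big)^{1/p}.\tag{9}$$

*(iii) If $2T\le\Lambda$, there is an event $S$ of probability at least $1/2$ given which $Y_0,\dots,Y_{T-1}$ is distributed as follows: draw $K$ once, and then draw a centered Gaussian sample with covariance $K$.*

**Proof.** See Appendix A.2.

The last lemma switches off a spectral component $g$ on a random set of times, while keeping the overall spectrum exactly as prescribed. Let
$$m(h)=\sum_ja_j(1-|h|/\Lambda_j)_+,$$
with integers $\Lambda_j\ge1$, weights $a_j\ge0$ and $0<m_0:=\sum_ja_j<\infty$. Let $\psi$ be the probability density on the circle with Fourier coefficients $m(h)/m_0$. It is a mixture of normalized Fejér kernels.

**Lemma 3.** *Let $f^0$ and $g$ be even functions with $1/2\le f^0\le2$ and $0\le g\in L^2[-\pi,\pi]$. Assume that, almost everywhere,*
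$$\widetilde g:=e^{2m_0}\sum_{k\ge0}\frac{(-m_0)^k}{k!}\,g*\psi^{*k}\ge-\frac12.\tag{10}$$
*Let $P_0$ be the centered Gaussian law with spectral density operator $f^0\mathcal D$. There is a mixing admissible process with finite moments of all orders and spectral density operator $(f^0+g)\mathcal D$, whose law $P_1$ satisfies*
$$|\kappa|_2\le Ce^{4m_0}\|m\|_{\ell^2}\|g\|_{L^2}^2,\qquad P_1^T\ge\big(1-e^{-m(T-1)}\big)P_0^T\quad\text{for all }T\ge1.\tag{11}$$

**Proof.** See Appendix A.3.

## 3 Variance asymptotics and minimax rates under LRD

This section first considers the estimator (3) at a single fixed process. Let $V_T^0(B)\le V_T(B)$ be the integrated variance of (3) computed from the spatial means $x_t$ alone.

**Theorem 1.** *Fix any exponents $\alpha(n)$ allowed by $H_1$. In (a) and (b), $X$ is a mixing admissible process with finite moments of all orders, which satisfies (5) with a regular factor that does not depend on $\omega$.*

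*(a) For every positive sequence $\varepsilon_T\to0$ there is such an $X$ with $|\kappa|_1<\infty$ and*
$$V_T(B)\ge\varepsilon_T/B\qquad\text{for all }T\ge4\text{ and }1/T\le B\le1/4 .$$

*(b) There is such an $X$ with $|\kappa|_2<\infty$ and, for the same $T$ and $B$,*
$$V_T^0(B)\ge(BT)^{-1/2}(\log T)^{-3}.$$

*(c) Conversely, every admissible process satisfying $H_1$ and $|\kappa|_2<\infty$ has $V_T(B)=O(B^{-1})$ and $V_T^0(B)=O((BT)^{-1/2})$.*

**Proof.** See Appendix B.1.

**Remark 1.** The hypotheses of [17, Theorem 2] are $H_1$, Assumption I, and the trace condition
$$\int_{-\pi}^{\pi}\Big(\sum_n\Gamma_nM_n(\omega)\Big)^2|\omega|^{-2L_\alpha}\,d\omega<\infty .$$
Both examples satisfy them. Given $B_T\to0$, the choice $\varepsilon_T=B_T^{1/2}$ in (a) makes the integrated variance diverge. Two separate effects are involved. The variance contains the sum of $\kappa(u+h,u,h)$ over $u$, which an $\ell^2$ norm does not bound. It also contains a spatial trace of the cumulant kernel, which an $L^2$ norm does not bound.

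Arbitrary estimators are now considered. Fix $p\in[1,2]$, $\sigma\ge0$, $R,Q>0$, and exponents $\alpha(n)$ as in either $H_0$ or $H_1$. Let $\mathcal P$ be the set of laws of admissible processes satisfying (5) and
$$\int_{-\pi}^\pi\Big(\sum_n\Gamma_n(1+n)^\sigma f_n(\omega)\Big)^2d\omega\le R^2,\qquad|\kappa|_p\le Q.\tag{12}$$
The setting of [17] corresponds to $p=2$ and $\sigma=0$, while $\sigma>0$ adds spatial smoothness. Put $\mu=d-1+2\sigma$, and define
$$\rho_T(B)=\inf_{\widetilde{\mathcal F}}\sup_{P\in\mathcal P}E_P\int_{-\pi}^\pi\|\widetilde{\mathcal F}_\omega-\mathcal F^B_\omega\|^2d\omega ,$$
where the infimum is over all estimators. The proposed estimator is
$$\check{\mathcal F}_\omega=\frac1{2\pi}\sum_{|h|<T}w(Bh)e^{-ih\omega}\sum_{n<N}\widehat r_n(|h|)\Pi_n,\qquad N=\big\lceil2\Delta^{-2/(2\mu+1)}\big\rceil.\tag{13}$$

**Theorem 2.** *For all $T\ge4$ and $1/T\le B\le1/4$,*
$$c\,\Delta^{2\mu/(2\mu+1)}\le\rho_T(B)\le C\big(\Delta^{2\mu/(2\mu+1)}+(BT)^{-1}\big),$$
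*and (13) achieves the upper bound. In particular, if $p=2$ then $\rho_T(B)\asymp(BT)^{-\mu/(2\mu+1)}$. If also $\sigma=0$, then*
$$\rho_T(B)\asymp(BT)^{-(d-1)/(2d-1)}.$$

**Proof.** See Appendix B.2.

**Remark 2.** The processes in the lower bound can be chosen with $\sup_\omega\sum_n\Gamma_nM_n(\omega)$ below any fixed positive constant. For $\sigma=0$, the rate is therefore unchanged if the first condition in (12) is replaced by a bound on this supremum, or on the integral in Remark 1.

The next result identifies the summability needed to restore the classical rate.

**Corollary 1.** *Let $B_T=T^{-\beta}$ with $0<\beta<1$. Then $\rho_T(B_T)=O((B_TT)^{-1})$ if and only if*
$$p\le\frac{2\mu(1+\beta)}{2\mu+1-\beta}.$$

**Proof.** See Appendix B.3.

This threshold is smaller than $1+\beta$, so no amount of spatial smoothness makes $p=2$ sufficient. The method also gives the rate for the unsmoothed spectral density operator.

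**Corollary 2.** *Let $p=2$, $\mu>0$ and $\gamma>0$. Under $H_1$, assume also that $\gamma<1/2-L_\alpha$. Over the laws in $\mathcal P$ with $\sum_h|h|^{2\gamma}\|\mathcal R_h\|^2\le R^2$, as $T\to\infty$,*
$$\inf_{\widetilde{\mathcal F}}\sup_PE_P\int_{-\pi}^\pi\|\widetilde{\mathcal F}_\omega-\mathcal F_\omega\|^2d\omega\asymp T^{-1/\left(2+\frac1\mu+\frac1{2\gamma}\right)}.$$

**Proof.** See Appendix B.4.

## 4 A rate-optimal test for LRD in functional time series on $\mathbb M_d$

This section uses the classes of Section 1.2. Its first result gives the order of the minimax error for all sample sizes and all values of $l$.

**Theorem 3.** *For all $T\ge1$ and $0<l\le L_\alpha$,*
$$e_T(l)\asymp\min\big\{1,\ T^{-1/2}\,l^{-2-1/s}\big\},$$
*and the test (7) attains this order. Moreover, $e_T(l_T)\to1$ whenever $T^{s/(4s+2)}l_T\to0$. Both lower bounds remain valid if $\mathcal P_0$ is restricted to Gaussian processes with exponentially decaying covariances.*

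**Proof.** See Appendix C.1.

The last assertion matters because [17] imposes strong cumulant conditions under $H_0$, and Assumption I only under $H_1$. The hardest processes in Theorem 3 depend on $T$. The next theorem describes the behaviour at fixed processes.

**Theorem 4.** *Fix $l\in(0,L_\alpha]$.*

*(a) Let $q_T(P)$ be the probability that (7) makes the wrong decision under $P$. Then*
$$\sup_{P\in\mathcal P_0\cup\mathcal P_1(l)}\ \sum_{T\ge1}q_T(P)^2<\infty .$$

*(b) Let $\varepsilon_T>0$ be nonincreasing with $\sum_T\varepsilon_T^2<\infty$. There are a Gaussian $P_0\in\mathcal P_0$, a mixing $P_1\in\mathcal P_1(l)$ with finite moments of all orders, and a number $\eta>0$, such that for every $T$ and every test $\phi$ based on $T$ observations,*
$$E_{P_1}(1-\phi)\ge\eta\,\varepsilon_T\,(1-E_{P_0}\phi).$$

**Proof.** See Appendix C.2.

Taking $\varepsilon_T=T^{-1/2}/\log(T+1)$ shows that no sequence of tests has summable error probabilities at every law in these classes.

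### 4.1 Practical implementation

The statistic in (7) is computed from one real-valued series as
$$Z_T=\sum_{h=1}^{T-1}z_h\widehat r_0(h),\qquad z_h=\frac{2\sin(h\delta)-\sin(2h\delta)}{\pi h\delta}.$$
The test requires $\lambda_0$, $A$, $s$ and $l$, but not the null spectral density.

Almost sure consistency is available in spite of Theorem 4(b). Apply (7) to the first $2^{\lfloor\log_2T\rfloor}$ observations. By Theorem 3, the error probabilities are summable along powers of two. Hence, for every $l\in(0,L_\alpha]$ and every law in $\mathcal P_0\cup\mathcal P_1(l)$, the decision is almost surely correct for all large $T$.

## 5 Final comments

(i) Geometry affects estimation and testing differently. The rate in Theorem 2 improves with $d$, because large eigenspaces force small Hilbert–Schmidt tails. In Theorem 3, the whole field gives no better rate than its spatial mean.

(ii) The conclusion of [17, Theorem 3], the almost sure divergence of an uncentered statistic, is not contradicted here. Its proof, however, uses the variance bound refuted by Theorem 1.

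(iii) The lower bounds describe the worst case allowed by a cumulant condition. Structural assumptions, such as linearity with martingale difference innovations, can give Gaussian rates even with persistent volatility (see [15]).

(iv) Exact constants and adaptation to unknown smoothness are not addressed. For $p<2$, the two bounds in Theorem 2 match only when the first term dominates.

## Appendix. Proof of the results

### A Proofs of the results in Section 2

Suppose that, given some $\sigma$-field, $Y$ is centered Gaussian with covariance kernels $K_{t,t'}$, and that this random array is stationary. By Isserlis' formula (see [2]), a fourth-order cumulant of $Y$ is the sum of $\operatorname{Cov}(K_{t_i,t_j},K_{t_k,t_l})$ over the three pairings of the indices. The spatial variables are permuted accordingly, which does not change norms. Hence
$$|\kappa|_p\le3\Big(\sum_{u,h,h'}\|\operatorname{Cov}(K_{u+h,u},K_{h',0})\|^p\Big)^{1/p}.\tag{14}$$

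#### A.1 Proof of Lemma 1

Put $e_n=\Gamma_n^{-1/2}\Pi_n$, so that
$$\Gamma_n^{1/2}\widehat r_n(h)=T^{-1}\sum_t\langle X_{t+h}\otimes X_t,e_n\rangle .$$
Expanding in an orthonormal basis of $\mathcal H_n$, two summands whose indices differ by $u$ have covariance
$$r_n(u)^2+r_n(u+h)r_n(u-h)+\langle\kappa(u+h,u,h),e_n\otimes e_n\rangle .$$
Each difference $u$, with $|u|<T$, occurs at most $T$ times. The kernels $e_n\otimes e_n$ are orthonormal. The Cauchy–Schwarz and Bessel inequalities therefore give
$$\sum_{n<N}\Gamma_n\operatorname{Var}\widehat r_n(h)\le\frac2T\sum_u\|\mathcal R_u\|^2+\frac{\sqrt N}T\sum_{|u|<T}\|\kappa(u+h,u,h)\|.$$
Multiply by $v_h$ and sum over $h$. By Hölder's inequality,
$$\sum_{h\ge0}\sum_{|u|<T}v_h\|\kappa(u+h,u,h)\|\le(\sup_hv_h)^{1/p}|\kappa|_p\Big(2T\sum_hv_h\Big)^{1-1/p}\le CT\Delta|\kappa|_p .$$
This proves (8). ∎

#### A.2 Proof of Lemma 2

Cut each edge of $\mathbb Z$ independently with probability $1/\Lambda$. On each resulting block, independently, draw a copy of $K$ and then a centered Gaussian sequence with that covariance.

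The process $Y$ so obtained is strictly stationary and isotropic. Given that a cut separates two finite windows, they are independent and keep their laws, so $Y$ is mixing. The moment bound holds because $Y_0$ is conditionally Gaussian with trace at most $a$.

The conditional covariance $K_{t,t'}$ is the block's copy of $K(t-t')$ if $t$ and $t'$ share a block, and is zero otherwise. Its mean given the cuts is $\mathbf 1\{t=t'\}EK(0)$, which is not random. This proves (i). It also shows that
$$\operatorname{Cov}(K_{u+h,u},K_{h',0})=P(u+h,\,u,\,h',\,0\text{ share a block})\,\operatorname{Cov}(K(h),K(h')).$$
The probability is at most $(1-1/\Lambda)^{|u|}$, and the sum of its $p$-th powers over $u$ is at most $2\Lambda$. Thus (14) gives (9).

For (iii), let $S$ be the event that $0,\dots,T-1$ share a block. Then $P(S)\ge1-T/\Lambda\ge1/2$. ∎

#### A.3 Proof of Lemma 3

For each $j$ and each $i\in\mathbb Z$, independently place a Poisson number of copies of the interval $\{i,\dots,i+\Lambda_j-1\}$, with mean $a_j/\Lambda_j$. Let $J_t=1$ if $t$ is not covered, and $J_t=0$ otherwise. The sequence $J$ is a factor of an i.i.d. sequence.

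The mean number of intervals containing both $t$ and $t'$ is $m(t-t')$. Therefore
$$E[J_tJ_{t'}]=e^{-2m_0+m(t-t')}.$$
For a finite set $F$, put $J_F=\prod_{t\in F}J_t$, and let $\zeta(F)$ be the mean number of intervals meeting $F$. Then
$$0\le\operatorname{Cov}(J_F,J_{F'})=e^{-\zeta(F\cup F')}-e^{-\zeta(F)-\zeta(F')}\le\zeta(F)+\zeta(F')-\zeta(F\cup F').$$
The last expression is the mean number of intervals meeting both sets, so it is at most $\sum_{t\in F,\,t'\in F'}m(t-t')$. Consequently, for all $h$ and $h'$, the sequence $u\mapsto\operatorname{Cov}(J_{u+h}J_u,J_{h'}J_0)$ has $\ell^2$ norm at most $4\|m\|_{\ell^2}$.

Let $r^0$, $r$ and $\widetilde r$ be the Fourier coefficients of $f^0$, $g$ and $\widetilde g$, normalized as in Section 1.1. The series in (10) converges in $L^2$, and $\widetilde r(h)=e^{2m_0-m(h)}r(h)$.

By (10), there are centered stationary Gaussian processes $G',G'',G'''$ with spectral density operators $(f^0-\frac12)\mathcal D$, $(\widetilde g+\frac12)\mathcal D$ and $\frac12\mathcal D$. Take them independent of one another and of $J$, and set
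$$X_t=G_t'+J_tG_t''+(1-J_t)G_t'''.$$
This process is stationary, isotropic and mixing, and it has all moments. Given $J$, it is Gaussian. Since $J_t^2+(1-J_t)^2=1$, the white noise terms cancel, and its conditional covariance is
$$K_{t,t'}=\big[r^0(t-t')+J_tJ_{t'}\,\widetilde r(t-t')\big]\mathcal D .$$
The mean of this kernel is $(r^0+r)(t-t')\mathcal D$, as required. By (14),
$$|\kappa|_2\le12\,\|m\|_{\ell^2}\|\widetilde r\|_{\ell^2}^2\|\mathcal D\|^2\le Ce^{4m_0}\|m\|_{\ell^2}\|g\|_{L^2}^2 .$$

Finally, some interval covers all of $0,\dots,T-1$ with probability $1-e^{-m(T-1)}$. Given this event, the sample is that of $G'+G'''$, whose law is $P_0^T$. ∎

### B Proofs of the results in Section 3

We use twice the inequality $\|\operatorname{Cov}(\Xi,\Xi)\|\le\|E[\Xi\otimes\Xi]\|$ for a random kernel $\Xi$. It holds because $0\le\operatorname{Cov}(\Xi,\Xi)\le E[\Xi\otimes\Xi]$ as operators, and the Hilbert–Schmidt norm is monotone on positive operators.

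#### B.1 Proof of Theorem 1

Summing over the Fourier frequencies in (3) gives $\int e^{ih\omega}\widehat{\mathcal F}_\omega\,d\omega=w(Bh)\mathcal C_h$, where
$$\mathcal C_h=\frac1T\sum_{t=0}^{T-1}X_{(t+h)\bmod T}\otimes X_t-\bar X\otimes\bar X$$
and $\bar X$ is the sample mean. By Parseval's identity,
$$V_T(B)=\frac1{2\pi}\sum_{h\in\mathbb Z}w(Bh)^2\operatorname{Var}\mathcal C_h.\tag{15}$$

*One component.* Let $U$ be uniform on the unit sphere of a finite sum of eigenspaces, of total dimension $D$. Let $\Omega$ be uniform on $[0,\pi]$ and independent of $U$. For $a>0$ and an integer $H\ge4$, let $Y$ be given by Lemma 2 with
$$K(h)=a\,k(h)\,U\otimes U,\qquad k(h)=(1-|h|/H)_+\cos(h\Omega).$$
The sequence $k$ is positive definite, and $Ek(h)=0$ for $h\ne0$.

The kernel $\operatorname{Cov}(K(h),K(h'))$ vanishes unless $|h|=|h'|<H$, and its norm is at most $a^2\|EU^{\otimes4}\|$. If $U'$ is an independent copy of $U$, then
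$$\|EU^{\otimes4}\|^2=E\langle U,U'\rangle^4=\frac{3}{D(D+2)} .$$
Hence (9) gives, for the cumulants of $Y$,
$$|\kappa|_p\le Ca^2(\Lambda H)^{1/p}/D.\tag{16}$$

Now let $X$ be the sum of $Y$ and an independent centered process. Assume that $\Lambda\ge2T$ and $H\ge1/B$, and let $1\le h\le1/(4B)$. Conditioning on $Y$ shows that $\operatorname{Var}\mathcal C_h(X)\ge\operatorname{Var}\mathcal C_h(Y)$. Given the event $S$ and the draw of $K$, the mean of $\mathcal C_h(Y)$ is $a\varphi_h(\Omega)\,U\otimes U$, where
$$\varphi_h=\Big(1-\frac hT\Big)k(h)+\frac hTk(T-h)-\frac1T\sum_{|u|<T}\Big(1-\frac{|u|}T\Big)k(u).$$
Since $h\le\min(T,H)/4$, the coefficient of $\cos(h\Omega)$ in $\varphi_h$ is
$$(1-h/T)(1-h/H)(1-2/T)\ge1/4 .$$
By orthogonality of the cosines, $\operatorname{Var}\varphi_h\ge1/32$. Therefore $\operatorname{Var}\mathcal C_h(Y)\ge P(S)a^2/32\ge a^2/64$. There are at least $1/(8B)$ such values of $h$. Thus (4) and (15) give an absolute constant $c_0>0$ with
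$$V_T(B)\ge c_0a^2/B\qquad\text{if }\Lambda\ge2T\text{ and }H\ge1/B.\tag{17}$$
If $U$ lies in $\mathcal H_0$, the same argument bounds $V_T^0(B)$.

*Components for (a).* Put $\bar\varepsilon=\sup_T\varepsilon_T$. Choose integers $3=T_0<T_1<\cdots$ with $\varepsilon_T\le4^{-j}\bar\varepsilon$ for $T>T_j$. For $j\ge1$, take independent components with
$$c_0a_j^2=4^{1-j}\bar\varepsilon,\qquad H_j=\Lambda_j=2T_j,\qquad D_j\ge T_j^2 .$$
By (16), their norms $|\kappa|_1$ are summable. For $T_{j-1}<T\le T_j$, the bound (17) for the $j$-th component is at least $\varepsilon_T/B$.

*Components for (b).* For integers $2\le i\le j$, take independent components in $\mathcal H_0$ with
$$H=2^i,\qquad\Lambda=2^{j+1},\qquad a^2=C'\,2^{-(i+j)/2}j^{-3}.$$
By (16), their norms $|\kappa|_2$ sum to at most $CC'\sum_jj^{-2}$. Use (17) with $i=\lceil\log_2(1/B)\rceil$ and $j=\lceil\log_2T\rceil$. The resulting bound is at least $(BT)^{-1/2}(\log T)^{-3}$ if the constant $C'$ is large enough.

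*The spectrum.* In both cases the square roots of the amplitudes $a$ are summable. So the sum of the components converges in every $L^k$, and their cumulants add. This sum is a white noise with a trace class covariance $\sum_nb_n\Pi_n$.

Choose constants $M_n>b_n$ with $\sum_n\Gamma_nM_n<\infty$. Add an independent isotropic Gaussian process with spectral densities $M_n|\omega|^{-\alpha(n)}-b_n/(2\pi)$. These are positive because $|\omega|^{-\alpha(n)}\ge\pi^{-1/2}$. The cumulants of order four are unchanged, and the resulting process has $f_n=M_n|\omega|^{-\alpha(n)}$. This proves (a) and (b).

*Proof of (c).* We have $\|\mathcal C_h\|\le2T^{-1}\sum_t\|X_t\|^2$, so $\operatorname{Var}\mathcal C_h\le4E\|X_0\|^4$. Since $\sum_hw(Bh)^2\le C/B$, the first bound follows from (15).

For the spatial means, $\mathcal C_h$ has period $T$ in $h$, and $\mathcal C_h=\widehat r_0(h)+\widehat r_0(T-h)-\bar x^2$ for $0\le h<T$. Because $BT\ge1$, the weights $v_h=\sum_kw(B(h+kT))^2$, $0\le h<T$, are bounded and sum to at most $C/B$. Under $H_1$, $\sum_u\|\mathcal R_u\|^2<\infty$. Hence Lemma 1, with $N=1$ and $p=2$, bounds the contribution of the first two terms by $O((BT)^{-1/2})$. Also,
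$$\operatorname{Var}(\bar x^2)=2(\operatorname{Var}\bar x)^2+\operatorname{cum}(\bar x,\bar x,\bar x,\bar x)\le\frac4T\sum_ur_0(u)^2+\frac{(2T)^{3/2}}{T^3}|\kappa|_2=O(T^{-1}).$$
So the third term contributes $O((BT)^{-1})$. ∎

#### B.2 Proof of Theorem 2

*Upper bound.* By (1), any nonnegative numbers $f_n$ satisfy
$$\sum_{n\ge N}\Gamma_nf_n^2\le CN^{-\mu}\Big(\sum_n\Gamma_n(1+n)^\sigma f_n\Big)^2.\tag{18}$$
Condition (12) also gives $\sum_h\|\mathcal R_h\|^2\le2\pi R^2$. By Parseval's identity, $2\pi$ times the risk of (13) equals
$$\sum_hw(Bh)^2\Big[\sum_{n<N}\Gamma_n\operatorname{Var}\widehat r_n(|h|)+\min\Big(1,\frac{|h|}T\Big)^2\sum_{n<N}\Gamma_nr_n(h)^2+\sum_{n\ge N}\Gamma_nr_n(h)^2\Big].$$
Bound the three terms by Lemma 1, (4) and (18), respectively. The total is at most
$$C\big[(BT)^{-1}+\sqrt N\Delta+(BT)^{-2}+N^{-\mu}\big].$$
The choice of $N$ in (13) gives the claim.

*A random spectrum.* Keep this $N\ge2$, and put $H=\lfloor1/B\rfloor$. For $b=1,\dots,H$, define the positive definite sequences
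$$c_b(h)=\frac1H\Big(1-\frac{|h|}H\Big)_+\cos(h\omega_b),\qquad\omega_b=\frac{\pi(b-1/2)}H .$$
Since $\sum_b\cos(k\omega_b)=0$ for $0<|k|<2H$,
$$\sum_bc_b(h)=\mathbf 1\{h=0\},\qquad\sum_bc_b(h)c_b(h')=\frac{(1-|h|/H)_+^2}{2H}\big(\mathbf 1\{h=h'\}+\mathbf 1\{h=-h'\}\big).\tag{19}$$
Thus the $c_b$ split a white noise into $H$ frequency bands. Each band is now sent to a random spatial scale. Let $n_1,\dots,n_H$ be independent and uniform on $\{N,\dots,2N-1\}$, and put
$$K(h)=a\sum_{b=1}^Hc_b(h)\,\Xi_{n_b},\qquad\Xi_n=\frac{\Pi_n}{\Gamma_n},\qquad a=\eta N^{-\sigma},$$
with a small constant $\eta>0$. By (19), $\operatorname{tr}K(h)=a\mathbf 1\{h=0\}$, and $EK(h)=0$ for $h\ne0$. Moreover,
$$\operatorname{Cov}(K(h),K(h'))=a^2\sum_bc_b(h)c_b(h')\,\operatorname{Cov}(\Xi_{n_1},\Xi_{n_1}).$$
The $\Xi_n$ are orthogonal, with $\|\Xi_n\|^2=1/\Gamma_n$. Hence, with sums over $N\le n<2N$,
$$\|\operatorname{Cov}(\Xi_{n_1},\Xi_{n_1})\|\le\frac1N\Big(\sum_n\Gamma_n^{-2}\Big)^{1/2}\le CN^{1/2-d},$$
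$$\operatorname{Var}\Xi_{n_1}=\frac{N-1}{N^2}\sum_n\Gamma_n^{-1}\ge cN^{1-d}.$$
Let $Y$ be given by Lemma 2 with $\Lambda=2T$. By (9) and (19),
$$|\kappa|_p\le C(TH)^{1/p}H^{-1}a^2N^{1/2-d}\le C\eta^2N^{-\mu-1/2}/\Delta\le C\eta^2.$$

*Membership in $\mathcal P$.* Let $G$ be an independent isotropic Gaussian process with spectral densities $b_n|\omega|^{-\alpha(n)}$. Choose the constants $b_n>0$ so that the integral in (12) is at most $R^2/4$. Let $P_*$ be the law of $G+Y$. For each value of $K$, let $P_K$ be the centered Gaussian law whose covariance is that of $G$ plus $K$.

In each case, the spectrum added to that of $G$ lives on the degrees $N\le n<2N$ and has constant trace $a/(2\pi)$. Its weighted trace in (12) is therefore at most $2^\sigma\eta/(2\pi)$.

The factors are $M_n=b_n+|\omega|^{\alpha(n)}k_n(\omega)$, where the $k_n$ are nonnegative trigonometric polynomials and only finitely many are nonzero. They are slowly varying in Zygmund's sense, since $\omega M_n'(\omega)/M_n(\omega)\to0$ as $\omega\to0$. A Hölder continuous periodic function of bounded variation has an absolutely convergent Fourier series [21, Chapter VI], so they form a regular factor. Thus $P_*$ and all the $P_K$ belong to $\mathcal P$ when $\eta$ is small.

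*Lower bound.* Let $\theta_K$ and $\theta_*=E\theta_K$ be the values of $\mathcal F^B$ under $P_K$ and $P_*$. Write $|\cdot|$ for the integrated Hilbert–Schmidt norm. Lemma 2(iii) gives $P_*^T\ge\frac12E[P_K^T]$, where the expectation is over $K$. If an estimator $\widetilde{\mathcal F}$ has maximal risk $\rho$, then
$$3\rho\ge E\,E_{P_K}\big[|\widetilde{\mathcal F}-\theta_*|^2+|\widetilde{\mathcal F}-\theta_K|^2\big]\ge\tfrac12E|\theta_K-\theta_*|^2=\frac1{4\pi}\sum_hw(Bh)^2\operatorname{Var}K(h).\tag{20}$$
Here $w(Bh)\ge1/2$ for $|h|<H$, and $\sum_h\sum_bc_b(h)^2\ge1/3$ by (19). Hence
$$\rho\ge ca^2N^{1-d}\ge cN^{-\mu}\ge c\Delta^{2\mu/(2\mu+1)}. \qquad ∎$$

#### B.3 Proof of Corollary 1

Here $\Delta=T^{\beta-(1+\beta)/p}$. By Theorem 2, the stated rate holds if and only if
$$\frac{2\mu}{2\mu+1}\Big(\frac{1+\beta}p-\beta\Big)\ge1-\beta .$$
Solving for $p$ gives the result. ∎

#### B.4 Proof of Corollary 2

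Let $\rho$ be the claimed rate, and put $H=\lceil\rho^{-1/(2\gamma)}\rceil$ and $B=1/H$. For large $T$ we have $4\le H\le T$. The integer $N$ in (13) then satisfies $N\asymp\rho^{-1/\mu}$ and $NH/T\asymp\rho^2$.

For the upper bound, replace $w(Bh)$ in (13) by $\mathbf 1\{|h|<H\}$. The omitted lags contribute at most $CH^{-2\gamma}$. The computation in B.2 bounds the risk by
$$C\big[H^{-2\gamma}+H/T+\sqrt{NH/T}+N^{-\mu}\big]\le C\rho .$$

For the lower bound, use the laws of B.2. The Fourier coefficients of $|\omega|^{-\alpha}$ are $O(|h|^{L_\alpha-1})$, uniformly in $0\le\alpha\le L_\alpha$, and they vanish for $h\ne0$ when $\alpha=0$. So $G$ satisfies the additional constraint with $R/2$ in place of $R$ if the $b_n$ are small. By (18), applied to the spectrum of $K$,
$$\sum_h|h|^{2\gamma}\|K(h)\|^2\le C\eta^2H^{2\gamma}N^{-\mu}\le C\eta^2 .$$
Hence all the laws used belong to the subclass when $\eta$ is small. Inequality (20), with $w$ replaced by $1$, gives a risk of at least $cN^{-\mu}\ge c\rho$. ∎

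### C Proofs of the results in Section 4

#### C.1 Proof of Theorem 3

*Separation.* By rescaling, assume in the upper bound that $\lambda_0=1$. Put
$$\theta=\frac1\delta\int_0^\delta[f_0(\omega)-f_0(\omega+\delta)]\,d\omega=\sum_{h\ge1}z_hr_0(h).$$
For $0<\omega\le\delta\le1$, condition (6) gives
$$|M_0(\omega)-M_0(\omega+\delta)|\le2A(2\delta)^s\le\frac l{8A}.$$
Hence $|\theta|\le l/(8A)$ under $\mathcal P_0$.

Under $\mathcal P_1(l)$, write $\alpha=\alpha(0)$. Since $\omega/(\omega+\delta)\le1/2$ and $1-2^{-\alpha}\ge\alpha/2$,
$$f_0(\omega)-f_0(\omega+\delta)\ge\omega^{-\alpha}\Big[\frac{1-2^{-\alpha}}A-\frac l{8A}\Big]\ge\frac{3l}{8A}.$$
In either case, a wrong decision requires $|Z_T-\theta|\ge l/(8A)$.

*Mean squared error.* Since $L_\alpha<1/2$, we have $\sum_hr_0(h)^2\le C$. Also $|z_h|\le C\min\{1,1/(h\delta)\}$, so $\sum_hz_h^2\le C/\delta$. By Cauchy–Schwarz,
$$(EZ_T-\theta)^2\le C\sum_hz_h^2\min(1,h/T)^2\le\frac C{\delta^2T}.$$

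Write $Z_T=T^{-1}x^\top\mathsf Zx$, where $\mathsf Z$ is symmetric and $x=(x_0,\dots,x_{T-1})^\top$ has covariance matrix $\Sigma$. From $|Z_T|\le\delta^{-1}\int I=|x|^2/(\delta T)$, the operator norm of $\mathsf Z$ is at most $1/\delta$. The variance of $Z_T$ is the sum of a Gaussian term and a cumulant term. The Gaussian term is
$$2T^{-2}\operatorname{tr}(\mathsf Z\Sigma\mathsf Z\Sigma)\le2(\delta T)^{-2}\operatorname{tr}\Sigma^2\le\frac C{\delta^2T}.$$

Put $k(u)^2=\sum_{h,h'}\|\kappa(u+h,u,h')\|^2$, so that $\sum_uk(u)^2\le Q^2$. Let $\bar k_T=T^{-1}\sum_{|u|<T}k(u)$. The cumulant term is at most
$$\frac1T\sum_{|u|<T}\sum_{h,h'\ge1}|z_hz_{h'}|\,\|\kappa(u+h,u,h')\|\le\frac{C\bar k_T}\delta .$$
Chebyshev's inequality now bounds the probability of a wrong decision by
$$q_T(P)\le\frac C{l^2}\Big(\frac1{\delta^2T}+\frac{\bar k_T}\delta\Big).\tag{21}$$

We have $\bar k_T\le Q\sqrt{2/T}$. If $T^{1/2}l^{2+1/s}\ge1$, then $\delta\sqrt T\ge c$, and (21) is at most $CT^{-1/2}l^{-2-1/s}$. Otherwise the upper bound is trivial.

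*Two spectra.* Put $\chi(\omega)=2|\sin(\omega/2)|$, so that $2|\omega|/\pi\le\chi\le|\omega|$. Let $f^1=\chi^{-l}$. Then $f^1=M|\omega|^{-l}$ with $M=(|\omega|/\chi)^l$. This function is Lipschitz on the circle and smooth near zero, and
$$1\le M\le2,\qquad M(\omega)-M(0)\le\tfrac12\big(|\omega|/\chi-1\big)\le\pi\omega^2/96\le|\omega|^s .$$
So $f^1\mathcal D$ meets the spectral conditions of $\mathcal P_1(l)$.

If $l\le s$, put $\tau=(l/s)^{1/s}\le1$ and $f^0=(\tau^2+\chi^2)^{-l/2}$. This function is analytic and periodic, and $5^{-1/4}\le f^0\le\tau^{-l}\le e^{1/e}<2$. Since $\log(1+y^2)\le(2/s)y^s$ for $y\ge0$,
$$0\le f^0(0)-f^0(\omega)\le\tau^{-l}\,\frac l2\log\Big(1+\frac{\omega^2}{\tau^2}\Big)\le2|\omega|^s .$$
If $l>s$, put $f^0\equiv1/2$. In both cases, the Gaussian law $P_0$ with spectrum $f^0\mathcal D$ lies in $\mathcal P_0$ and has exponentially decaying covariances.

Let $g=f^1-f^0\ge0$. For $l\le s$,
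$$g\le\frac l2\,\chi^{-l}\log\Big(1+\frac{\tau^2}{\chi^2}\Big).\tag{22}$$
The substitution $\omega=\tau y$ gives
$$\|g\|_{L^2}^2\le Cl^2\tau^{1-2l}\int_0^\infty y^{-2l}\log^2(1+y^{-2})\,dy\le Cl^{2+1/s}.\tag{23}$$
The final bound also holds for $l>s$, since then $l$ is bounded below and $g\le f^1$.

*Condition (10) for small $m_0$.* Every normalized Fejér kernel is at most $1/(2|\xi|)$ at $\xi\in[-\pi,\pi]$, and hence so is $\psi$. Split the convolution $\int f^1(\xi)\psi(\omega-\xi)\,d\xi$ at $|\xi|=|\omega|/2$. This gives
$$f^1*\psi(\omega)\le f^1(\omega/2)+\frac1{|\omega|}\int_{|\xi|<|\omega|/2}f^1(\xi)\,d\xi\le C_1f^1(\omega),$$
with an absolute constant $C_1$. Therefore $0\le g*\psi^{*k}\le C_1^kf^1\le C_1^k(g+2)$, and
$$\widetilde g\ge e^{2m_0}\big[g-(e^{C_1m_0}-1)(g+2)\big].$$
So there is an absolute constant $c_1\in(0,1)$ such that (10) holds whenever $m_0\le c_1$.

*Lower bound.* Take $m(h)=m_0(1-|h|/(2T))_+$. Then $\|m\|_{\ell^2}\le2m_0\sqrt T$ and $m(T-1)\ge m_0/2$. Whenever (10) holds, Lemma 3 and (23) give a law $P_1$ with spectrum $f^1\mathcal D$ and
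$$|\kappa|_2\le Ce^{4m_0}m_0T^{1/2}l^{2+1/s}.$$
By the second part of (11), every test satisfies
$$E_{P_0}\phi+E_{P_1}(1-\phi)\ge1-e^{-m_0/2}.$$
Choose $m_0=c\min\{1,T^{-1/2}l^{-2-1/s}\}$ with $c\le c_1$ small. Then $P_1\in\mathcal P_1(l)$, and $e_T(l)\ge m_0/4$.

*Below the boundary.* Put $q=4+2/s$, and suppose that $l_TT^{1/q}\to0$. Keep the same form of $m$, but fix $m_0>0$ arbitrarily. For large $T$, (22) gives $\|g\|_{L^q}\le Cl_T$. Since $\psi\le T$ and $\int\psi=1$, Hölder's inequality yields
$$\sup_{k\ge1}\|g*\psi^{*k}\|_\infty\le Cl_TT^{1/q}\to0 .$$
As $g\ge0$, condition (10) holds for large $T$. Also $T^{1/2}l_T^{2+1/s}\to0$, so eventually $|\kappa|_2\le Q$. Hence $\liminf e_T(l_T)\ge1-e^{-m_0/2}$. Letting $m_0\to\infty$ completes the proof. ∎

#### C.2 Proof of Theorem 4

(a) Hardy's inequality states that $\sum_{T\ge1}(T^{-1}\sum_{u=0}^{T-1}y_u)^2\le4\sum_uy_u^2$ for $y_u\ge0$. Applied to $k(u)$ and to $k(-u)$, it gives $\sum_T\bar k_T^2\le16Q^2$. The claim follows from (21).

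(b) Use $f^0$ and $g$ from C.1, and take
$$m(h)=4\eta\sum_{j\ge0}\varepsilon_{2^j}\big(1-|h|/2^{j+2}\big)_+ .$$
Put $y_j=2^{j/2}\varepsilon_{2^j}$. By monotonicity, $\sum_jy_j^2\le2\sum_T\varepsilon_T^2<\infty$. Hence $m_0=4\eta\sum_j2^{-j/2}y_j$ is finite, and
$$\|m\|_{\ell^2}^2\le16\eta^2\sum_{i,j}\varepsilon_{2^i}\varepsilon_{2^j}2^{\min(i,j)+2}=64\eta^2\sum_{i,j}y_iy_j2^{-|i-j|/2}\le C\eta^2\sum_jy_j^2 .$$
For small $\eta$ we have $m_0\le c_1$, so Lemma 3 applies. Decreasing $\eta$ if necessary, (11) gives $|\kappa|_2\le Q$, and so $P_1\in\mathcal P_1(l)$.

If $2^j\le T<2^{j+1}$, then $1\ge m(T-1)\ge2\eta\varepsilon_{2^j}\ge2\eta\varepsilon_T$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, (11) gives $P_1^T\ge\eta\varepsilon_TP_0^T$ for every $T$. Integrating $1-\phi$ proves the assertion. ∎
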